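# When Do Client-Specific Local Updates Expedite Federated Learning? A Threshold at $d^{3/2}/K$ Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—FedGSNR gives each client its own amount of local training, with the aim of offsetting the bias caused by non-iid data. We ask how much any such choice can achieve when it is planned over many rounds with full knowledge of the losses. We answer the question for random strongly convex quadratics with $K$ clients in dimension $d$, where $\sqrt d\lesssim K\lesssim d$ up to logarithmic factors. For the first $d^{3/2}/K$ rounds, again up to logarithms, client-specific choices gain only a constant factor. Every schedule of step counts, learning rates and bounded aggregation weights has error $\Omega(1/(N\sqrt K))$ after $N$ rounds, provided that active clients take at least two local steps. Identical local updates attain this order. Beyond the threshold, plain averaging converges linearly to the exact optimum if the amounts of local training follow closed loops. The threshold is $\sqrt d$ times larger than a count of parameters suggests. For generic smooth losses, loops give local linear convergence with as few as $\sqrt{2d}$ clients.**

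***Index Terms*—Federated learning, local updates, client drift, round complexity, Lie brackets.**

## I. Introduction

In federated averaging (FedAvg) [2], each client takes several gradient steps on its own loss, and the server averages the results. On non-iid data these steps bias the average. Tan, Zhao, Li and Xu [1] note that unequal step counts introduce a second discrepancy, and they propose to choose it so that it offsets the first. Their algorithm FedGSNR uses the gradient signal to noise ratio to set the counts, one client and one round at a time.

This proposal raises a question that does not depend on the particular rule. *If the amounts of local training are chosen in the best possible way, jointly over all clients and rounds, how many rounds pass before they outperform identical local updates?*

A schedule of $N$ rounds has $O(NK)$ parameters, and reaching the optimum imposes $d$ equations. This suggests $N\approx d/K$. We show that, on a natural random problem, the answer is $d^{3/2}/K$. Up to logarithmic factors, the optimal number of rounds for root mean square error $\delta$ is
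$$\min\Big\{1+\frac1{\delta\sqrt K},\ \frac{d^{3/2}}K\Big\}.$$

Informally, a closed loop in the amounts of training produces a second-order displacement that removes a fraction $K/d$ of the error. The loop also creates drift of its own, and it must be spread over $\sqrt d$ rounds for the gain to exceed this drift. The main work is to prove that no other mechanism does better, including large steps and long excursions from the optimum.

Our contributions are as follows.

- We prove an error lower bound of $c/(N\sqrt K)$ that holds for all schedules simultaneously until the threshold (Theorem 1). Identical local updates match it up to a constant (Theorem 2).
- We construct a schedule, FedLoop, that converges linearly on the time scale of the threshold (Theorem 3). It uses equal weights and no control variates.
- We extend local linear convergence to generic smooth losses with $K\ge\sqrt{2d}$ clients (Theorem 4).

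Section II discusses earlier work, and Section III gives the model. Section IV proves the lower bound. Sections V and VI construct and analyze FedLoop. Section VII treats general losses, and Section VIII concludes.

## II. Related Work

Client drift can be removed by control variates [3], [4] or reduced by decaying the learning rate [5]. Its effect on the limit of FedAvg is described in [6], [7]. FedNova [8] treats unequal step counts as a source of inconsistency. Other methods choose local learning rates or step counts deliberately [1], [9], [10]. The experiments of [10] find that the stage of training affects the local budget more than the identity of the client does.

### A. Lower Bounds for FedAvg

The closest result is Theorem II of Karimireddy et al. [3]. It gives distance $\Omega(1/N)$ for FedAvg with more than one local step and adaptive learning rates. There, all clients share the rate in each round, and the weights are not adaptive. The bounds in [11]–[13] also use common local parameters, as does the analysis of spectral filters in [14]. These results leave the proposal of [1] open.

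Theorem 1 lets every parameter depend on the client, the round and the entire instance. To our knowledge, it is the first lower bound for this class that identifies how long the $1/N$ rate persists.

### B. Loops and Probabilistic Methods

Generating Lie brackets by loops is classical in control theory [15]. Rukhovich et al. [16] and Sweeney [17] use brackets of gradient fields to predict the effect of training order. Here we determine their cost in rounds when clients train in parallel.

Our lower bound combines the small-ball method [18] with Maurey's sampling argument [19]. The removal of heavy rows in Section V is in the spirit of the truncation in [20].

## III. Preliminary

Write $\ell=\log d$. The symbol $\circ$ denotes the entrywise product, and $\|\cdot\|$ is the Euclidean or operator norm. Through Section VI, $c$ and $C$ are positive absolute constants that may change between occurrences. Limits are taken as $d\to\infty$, uniformly over $K$ in the stated range and over schedules.

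### A. FedAvg With a Schedule

The objective is $F=K^{-1}\sum_kF_k$, where each $F_k$ is $L$-smooth. In a round, client $k$ takes $n_k$ exact gradient steps of size $\eta_k$ from the server model. The server averages the results with weights $p_k$.

*Assumption 1 (Schedules):* In every round,
$$n_k\ge2,\qquad 0\le\eta_k\le1/L,\qquad 0\le p_k\le4/K,\qquad \textstyle\sum_kp_k=1.$$
These parameters are otherwise arbitrary. We also allow gradient flow, which is the limit $n_k\to\infty$ with $n_k\eta_k$ fixed.

A client idles by taking $\eta_k=0$. Single steps are excluded, as in [3], because they would allow centralized gradient descent. The weight bound includes the renormalization in FedGSNR whenever at least a quarter of the clients are active.

*Assumption 2 (Random Non-IID Quadratics):* Let $K$ be even and $P=I-\mathbf 1\mathbf 1^T/K$. Let $\mathcal D$ be the joint law of three independent variables:

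- $\epsilon$, uniform on the vectors in $\{\pm1\}^K$ with sum zero;
- $g\sim\mathcal N(0,P)$;
- $\xi\sim\mathcal N(0,1)$.

Draw independent copies $(\epsilon_i,g_i,\xi_i)$, $1\le i\le d$. With $x=w-w^*$, set
$$F_k=\sum_{i=1}^d\Big(\tfrac12a_{ik}x_i^2+g_{ik}x_i\Big),\qquad a_i=\mathbf 1+\epsilon_i/2,$$
and start from $x_i=\xi_i$.

Thus $L=3/2$ and $F=\|x\|^2/2$, so conditioning plays no role in the difficulty. We define the *error* as $\|x\|/\sqrt d$. Let $E,G,H$ be the $d\times K$ matrices with rows $\epsilon_i$, $g_i$ and $\epsilon_i\circ g_i$.

Let $\phi_k^-$ and $\phi_k^+$ be the values of $\eta_k\sum_{j<n_k}(1-\eta_ka)^j$ at $a=1/2$ and $a=3/2$. We describe a round by
$$u_k=p_k\frac{\phi_k^-+\phi_k^+}2,\quad \beta_k=p_k\frac{\phi_k^--\phi_k^+}2,\quad v=\frac u2-\beta,\quad \tau=\sum_k\Big(u_k-\frac{\beta_k}2\Big).$$

*Lemma 1:* A round maps a coordinate with data $(\epsilon,g)$ by
$$x\mapsto qx-\langle\psi,g\rangle,\qquad \psi=u-\beta\circ\epsilon,\qquad q=1-\langle\psi,a\rangle=1-\tau-\langle v,\epsilon\rangle.\tag{1}$$
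Here $q\in[0,1]$, and the new value is a convex combination of $x$ and the points $-g_k/a_k$. Moreover,
$$cKu_k^2\le\beta_k\le\frac{u_k}2,\quad \tfrac34\|u\|_1\le\tau\le\min\{1,\|u\|_1\},\quad \|v\|_1\le\frac\tau2,\quad \|u\|^2\le\frac{C\tau}K.\tag{2}$$
With equal weights and any fixed $n_k=n\ge2$, or with gradient flow, every $u\in[0,2/(3K)]^K$ is attainable. In that case $\beta_k\le Ku_k^2/2$, and $\beta_k$ is a continuous function of $u_k$.

*Proof:* A client returns $x-\phi(ax+g)$ with $0\le a\phi\le1$. This gives (1) and the convex combination.

Put $r=1-\eta/2$ and $s=1-3\eta/2$. Then
$$\phi^--\phi^+=\eta^2\sum_{i+j\le n-2}r^is^j.$$
This is at most $\phi^-\phi^+$. Keeping only $i,j<\lfloor n/2\rfloor$ and using $r\ge s$ shows that it is at least $(\phi^+/3)^2$. Also, $r^n\ge s^n$ gives $\phi^-\le3\phi^+$. These facts give the bounds on $\beta_k$.

Averaging $q\ge0$ over $\pm\epsilon$ gives $\tau\le1$, and the rest of (2) follows from the definitions. Finally, $\phi^\pm$ increase continuously with $\eta$, or with the flow time, and their mean covers $[0,2/3]$. ■

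### B. Probabilistic Tools

We use Hoeffding's inequality, Gaussian concentration and the following results.

**(T1)** An $s\times K$ matrix with iid centered rows of bounded subgaussian norm has norm at most $C(\sqrt s+\sqrt K+t)$ with probability at least $1-2e^{-t^2}$ [21, Theorem 5.39 and Remark 5.40].

**(T2)** Let $Y$ have $d$ independent unit columns $Y_i\in\mathbb R^D$, with $D\ge d$ and $\mathbb EY_iY_i^T=I/D$. Then [21, Theorem 5.62]
$$\mathbb E\|Y^TY-I\|\le C\Big(\log d\cdot\mathbb E\max_i\sum_{j\ne i}\langle Y_i,Y_j\rangle^2\Big)^{1/2}.$$

**(T3)** A centered Gaussian $d_1\times d_2$ matrix $Z$ satisfies [22, Theorem 4.1.1]
$$(\mathbb E\|Z\|)^2\le2\log(d_1+d_2)\max\{\|\mathbb EZZ^T\|,\|\mathbb EZ^TZ\|\}.$$

**(T4)** Sets defined by one polynomial inequality of degree $\Delta$ with $p$ real parameters have VC dimension at most $2p\log_2(8e\Delta)$ [23]. For a class of VC dimension $D$, the expected uniform deviation between probabilities and frequencies in $d$ iid samples is at most $C\sqrt{D/d}$ [24, Theorem 8.3.23].

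*Lemma 2:* For $K\le d$, the following hold with probability $1-o(1)$. The initial error lies in $(1/2,2)$. For all $i,j$,
$$\|E\|,\|G\|,\|H\|\le C\sqrt d,\qquad |\xi_i|+\|g_i\|_\infty\le C\sqrt\ell,\qquad |\langle g_i,\epsilon_j\rangle|\le C\sqrt{K\ell}.\tag{3}$$
For a large constant $C_0$ and every unit vector $b$,
$$\sum_i\big(|\langle b,\epsilon_i\rangle|-C_0\sqrt\ell\big)_+\le CK.\tag{4}$$

*Proof:* Generate $\epsilon$ by pairing the clients at random and giving each pair opposite random signs. This shows that $\epsilon$ is subgaussian. The vectors $g$ and $\epsilon\circ g$ are subgaussian as well. Then (T1), scalar tail bounds and the law of large numbers give everything except (4).

By (T1) and a union bound, every row submatrix satisfies $\|E_I\|^2\le C'(K+|I|\ell)$. Take $C_0^2\ge2C'$ and $I=\{i:|\langle b,\epsilon_i\rangle|>C_0\sqrt\ell\}$. Then $|I|\ell\le K$, so $\sum_{i\in I}\langle b,\epsilon_i\rangle^2\le2C'K$. This implies (4). ■

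## IV. Identical Local Updates Are Order-Optimal Below the Threshold

Throughout this section, $\ell^4\le K\le d/\ell^4$. We first show that a fixed schedule leaves drift in a constant fraction of the coordinates. We then approximate every schedule by a function with $o(d)$ parameters, which makes the conclusion uniform.

### A. The Drift of a Fixed Schedule

Delete the rounds with $u=0$. Number the others **backwards**, so that round $1$ is the last. Put
$$\pi_j=\prod_{s<j}q_s,\qquad V_j=\langle v_j,\epsilon\rangle,\qquad \Psi=\sum_{j=1}^N\pi_j\psi_j.$$
The final value of a coordinate is
$$f(\epsilon,g,\xi)=\pi_{N+1}\xi-\langle\Psi,g\rangle.$$
We compare it with
$$\sigma(\epsilon)=\pi_{N+1}+\sqrt K\sum_j\pi_j\|u_j\|^2.$$
Call a schedule *short* if $\sum_j\tau_j\le21\ell$.

*Lemma 3:* Every schedule has $\sigma\ge c/(N\sqrt K)$. A short schedule splits into at most $C\ell$ intervals, called epochs, on each of which $\pi_j$ is at least half its first value. There are numbers $\omega_j$, independent of $\epsilon$ and constant on epochs, such that
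$$\pi_j\le2\omega_j\sigma,\qquad \sum_j\omega_j\|u_j\|^2\le C\ell/\sqrt K.\tag{5}$$

*Proof:* By (2), $1-q_j\le\frac32\tau_j\le\frac32\sqrt K\|u_j\|$. Sum the inequalities $\sqrt{\pi_j}-\sqrt{\pi_{j+1}}\le\sqrt{\pi_j}(1-q_j)$ and apply Cauchy–Schwarz:
$$(1-\sqrt{\pi_{N+1}})^2\le\tfrac94NK\sum_j\pi_j\|u_j\|^2.$$
This proves the first claim if $\pi_{N+1}<1/4$. Otherwise $\sigma\ge1/4$.

Close an epoch as soon as its sum of $\tau_j$ exceeds $1/3$. Before its last round, the product of the $q_j$ is at least $1-\frac32\cdot\frac13=\frac12$. On an epoch $I$, set $\omega_j=(\sqrt K\sum_{s\in I}\|u_s\|^2)^{-1}$. Both inequalities in (5) follow. ■

The next lemma shows that a schedule cannot cancel the drift for both a curvature pattern and its opposite, except through the terms $V_j^2$. A prime denotes evaluation at $-\epsilon$.

*Lemma 4:* For every schedule and every balanced $\epsilon$,
$$\langle\Psi'-\Psi,\epsilon\rangle\ge\sum_j(\pi_j+\pi_j')\big(cK\|u_j\|^2-CV_j^2\big).$$

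*Proof:* Let $\theta_j=\langle\psi_j,\mathbf 1\rangle$. Telescoping (1) gives $\langle\Psi,a\rangle=1-\pi_{N+1}$. Adding the same identity at $-\epsilon$ yields
$$\tfrac12\langle\Psi'-\Psi,\epsilon\rangle=\sum_j(\pi_j\theta_j+\pi_j'\theta_j')+\pi_{N+1}+\pi_{N+1}'-2.$$
Use $\pi_{N+1}+\pi_{N+1}'\ge2\sqrt{\pi_{N+1}\pi_{N+1}'}$ and telescope $\sqrt{\pi_j\pi_j'}$. The right side is at least
$$\sum_j\Big[\Big(\sqrt{\pi_j\theta_j}-\sqrt{\pi_j'\theta_j'}\Big)^2+2\sqrt{\pi_j\pi_j'}\,D_j\Big],\qquad D_j=\sqrt{\theta_j\theta_j'}+\sqrt{q_jq_j'}-1.\tag{6}$$

Fix a round and omit its index. Put $U=\|u\|_1$, $B=\|\beta\|_1\le U/2$ and $\mu=1-\tau=1-U+B/2$. Then
$$\sqrt{\theta\theta'}\ge\sqrt{U^2-B^2}\ge U-0.3B,\qquad \sqrt{qq'}=\sqrt{\mu^2-V^2}.$$
If $\mu\ge1/2$, the last expression is at least $\mu-2V^2$. If $\mu<1/2$, then $U>1/2$ and $B\ge cK\|u\|^2\ge c/4$. In that case it is at least $\mu-|V|\ge\mu-B/10-CV^2$. In both cases,
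$$D\ge B/10-CV^2.$$

If $\pi$ and $\pi'$ are within a factor $12$, then $\sqrt{\pi\pi'}B\ge c(\pi+\pi')B$. Otherwise, say $\pi>12\pi'$. Since $\theta,\theta'\in[U/2,3U/2]$, the square in (6) is at least $\pi\theta/4\ge\pi B/4$. Hence each summand is at least $(\pi+\pi')(cB-CV^2)$. Now apply $B\ge cK\|u\|^2$. ■

*Lemma 5:* There is $c_0>0$ such that, for large $d$, every short schedule satisfies $\mathcal D(|f|\ge c_0\sigma)\ge1/4$.

*Proof:* Given $\epsilon$, the variable $f$ is centered Gaussian with variance $\Sigma^2=\pi_{N+1}^2+\|P\Psi\|^2$. Let $W=\sum_j\omega_jV_j^2$. This function is even in $\epsilon$, and $\mathbb EW\le C\ell/\sqrt K=o(1)$.

Suppose $W\le1$. By (5), $\sum_j(\pi_j+\pi_j')V_j^2\le2(\sigma+\sigma')$. Since $P\epsilon=\epsilon$ and $\|\epsilon\|=\sqrt K$, Lemma 4 gives
$$\Sigma+\Sigma'\ge(c-C/\sqrt K)(\sigma+\sigma').$$
Thus $\Sigma\ge c\sigma$ at one of $\pm\epsilon$, and hence with probability at least $1/2-o(1)$. A standard Gaussian exceeds $1/2$ in absolute value with probability greater than $0.6$. ■

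### B. Compressing a Schedule

Let $m=\lceil d/(K\ell^3)\rceil\ge\ell$. A *term* is a function of $(\epsilon,g,\xi)$ of the form
$$\prod_{k=1}^K(1+\zeta_k\epsilon_k)\prod_{p\le42\ell}(\lambda_p+\langle b_p,\epsilon\rangle)\cdot\big(\langle y,g\rangle+\langle z,\epsilon\circ g\rangle+\lambda\xi+\kappa\big),$$
with arbitrary real coefficients. Let $\mathcal F$ consist of the sums of at most $Cm$ terms, for a large constant $C$. Let $\mathcal D_d$ be the empirical law of the $d$ coordinates, and put $\nu=(\mathcal D+\mathcal D_d)/2$.

*Lemma 6:* Suppose (3) and (4) hold. For every short schedule with $N\le d^{3/2}/(K\ell^7)$, there are $\hat f,\hat\sigma\in\mathcal F$ such that, with $\nu$-probability $1-o(1)$,
$$|\hat f-f|\le o(1)\,\sigma,\qquad \sigma\le\hat\sigma\le4\sigma.$$

*Proof:* Under $\nu$, each of $\langle b,\epsilon\rangle$, $\langle b,g\rangle$ and $\langle b,\epsilon\circ g\rangle$ has second moment at most $C\|b\|^2$. Cut the epochs into at most $Cm$ intervals, called groups, each containing at most $\lceil N/m\rceil$ rounds.

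*Step 1: A good event.* Let $\mathcal G$ be the event that
$$|\xi|+\|g\|_\infty\le C\sqrt\ell,\qquad \sum_jV_j^2\le\frac18,\qquad \sum_{j\in I}|V_j|\le(C_0\sqrt\ell+1)\sum_{j\in I}\|u_j\|$$
for every group $I$.

The first condition fails with probability $o(1)$. So does the second, since $\mathbb E_\nu\sum_jV_j^2\le C\ell/K$ by (2). By (4), subgaussian tails under $\mathcal D$, and $\|v_j\|\le\|u_j\|$,
$$\mathbb E_\nu\big(|V_j|-C_0\sqrt\ell\,\|u_j\|\big)_+\le CK\|u_j\|/d.$$
By Markov's inequality, the third condition fails with probability at most $CK/d$ per group. Since $mK/d=o(1)$, we have $\nu(\mathcal G)=1-o(1)$.

*Step 2: Simplifying the products.* Put $\mu_j=1-\tau_j$. Define $\hat q_j=\mu_je^{-V_j/\mu_j}$ if $\tau_j\le1/2$, and $\hat q_j=q_j$ otherwise. In the first case $|V_j/\mu_j|\le\tau_j\le1/2$. Elementary bounds on the exponential then give, in both cases,
$$q_j\le\hat q_j\le\min\{1,q_je^{4V_j^2}\},\qquad \hat q_j-q_j\le2V_j^2,\qquad |\hat q_j-\mu_j|\le2|V_j|.\tag{7}$$

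Let $\hat\pi_j=\prod_{s<j}\hat q_s$. At most $42\ell$ rounds have $\tau_s>1/2$. Also, $e^{\langle b,\epsilon\rangle}$ is a constant multiple of $\prod_k(1+\epsilon_k\tanh b_k)$. Thus $\hat\pi_j$ is a constant multiple of the two products in a term.

On $\mathcal G$ we have $\pi_j\le\hat\pi_j\le2\pi_j$. Therefore
$$\hat\sigma=\hat\pi_{N+1}+\sqrt K\sum_{\text{epochs }I}\hat\pi_{\min I}\sum_{j\in I}\|u_j\|^2$$
belongs to $\mathcal F$ and lies between $\sigma$ and $4\sigma$ on $\mathcal G$.

Let $f_1=\hat\pi_{N+1}\xi-\sum_j\hat\pi_j\langle\psi_j,g\rangle$. Replacing the factors one at a time gives
$$f_1-f=\sum_j\hat\pi_j(\hat q_j-q_j)x^{(j)},$$
where $x^{(j)}$ is the true coordinate entering round $j$. On $\mathcal G$, Lemma 1 gives $|x^{(j)}|\le C\sqrt\ell$. By (5) and (7),
$$\mathbb E_\nu\big[\mathbf 1_{\mathcal G}|f_1-f|/\sigma\big]\le C\sqrt\ell\;\mathbb E_\nu W\le C\ell^{3/2}/\sqrt K=o(1).\tag{8}$$

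*Step 3: Sampling the remainder.* For $j$ in a group $I$ with first index $j_0$, set
$$R_j=\Big(\hat\pi_j-\hat\pi_{j_0}\prod_{j_0\le s<j}\mu_s\Big)\langle\psi_j,g\rangle.$$
Then $f_1+\sum_jR_j$ consists of one term for each group and one term for $\xi$. Each $R_j$ is a sum of two terms.

Use the Hilbert seminorm $\|R\|_\star^2=\mathbb E_\nu[\mathbf 1_{\mathcal G}R^2/\sigma^2]$. All $\hat q_s$ and $\mu_s$ lie in $[0,1]$, so (7) gives
$$|R_j|\le2\hat\pi_{j_0}|\langle\psi_j,g\rangle|\sum_{s\in I}|V_s|.$$
Consequently $\|R_j\|_\star\le C\sqrt\ell\,\omega_j\|u_j\|\sum_{s\in I}\|u_s\|$. Cauchy–Schwarz within each group and (5) yield
$$\Lambda:=\sum_j\|R_j\|_\star\le C\ell^{3/2}\lceil N/m\rceil/\sqrt K.$$

If $\Lambda=0$, set $\hat R=0$. Otherwise, sample $m$ independent indices with probabilities $\|R_j\|_\star/\Lambda$, and average the functions $\Lambda R_j/\|R_j\|_\star$. This average has mean $\sum_jR_j$ and mean square deviation at most $\Lambda^2/m$. Some realization $\hat R$ therefore satisfies
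$$\Big\|\hat R-\sum_jR_j\Big\|_\star\le\frac\Lambda{\sqrt m}\le C\Big(\frac{NK\ell^6}{d^{3/2}}+\frac{\ell^3}{\sqrt d}\Big)=o(1).\tag{9}$$
Take $\hat f=f_1+\sum_jR_j-\hat R\in\mathcal F$, and apply Markov's inequality to (8) and (9). ■

### C. Matching Bounds

*Theorem 1:* Under Assumptions 1 and 2, let $\log^4d\le K\le d/\log^4d$. With probability $1-o(1)$, simultaneously for all
$$1\le N\le\frac{d^{3/2}}{K\log^7d}$$
and all schedules of $N$ rounds, the final error is at least $c/(N\sqrt K)$.

*Proof:* Consider the sets $\mathcal A=\{64\hat f^2\ge c_0^2\hat\sigma^2\}$ with $\hat f,\hat\sigma\in\mathcal F$. Their defining polynomials have $O(mK\ell)$ parameters and degree $O(K)$. By (T4), their VC dimension is $O(mK\ell^2)=O(d/\ell)$. With probability $1-o(1)$, we therefore have $\sup_{\mathcal A}|\mathcal D_d(\mathcal A)-\mathcal D(\mathcal A)|=o(1)$.

Fix an instance satisfying this bound and Lemma 2. Take any short schedule, and let $\hat f,\hat\sigma$ come from Lemma 6. Its approximation holds with probability $1-o(1)$ under both $\mathcal D$ and $\mathcal D_d$. Lemma 5 gives $\mathcal D(\mathcal A)\ge1/4-o(1)$, so $\mathcal D_d(\mathcal A)\ge1/4-o(1)$. Hence at least $d/5$ coordinates satisfy
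$$|f|\ge c_0\sigma/16\ge c/(N\sqrt K).$$

If the schedule is not short, let $J$ be the first index with $\sum_{j\le J}\tau_j\ge20\ell$. The last $J$ rounds form a short schedule. Since $q_j\le1-\tau_j/2$, we have $\pi_{J+1}\le d^{-10}$. By Lemma 1 and (3), discarding the earlier rounds changes each final coordinate by at most $Cd^{-10}\sqrt\ell$. This is negligible compared with $1/(N\sqrt K)$. ■

The matching upper bound is the usual argument for a decaying learning rate.

*Theorem 2:* On the event of Lemma 2, identical local updates with equal weights reach error $\delta$ in at most $C(\log K+1/(\delta\sqrt K))$ rounds.

*Proof:* Take $u=(t/K)\mathbf 1$ with $t\le1/2$. Since $G\mathbf 1=E\mathbf 1=0$, the update is $x\mapsto(1-\tau)x+\beta_1H\mathbf 1$. For $y=c\sqrt{K/d}\,\|x\|$ with $c$ small, Lemma 1 and (3) give
$$y^+\le(1-3t/4)y+t^2.$$
Choose $t=\min\{1/2,y/4\}$. While $y\ge2$, we get $y^+\le3y/4$. Afterwards $y^+\le y-y^2/8$, so $1/y$ grows by at least $1/8$ per round. Initially $y\le C\sqrt K$. ■

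## V. FedLoop: An Algorithm for Cancelling the Drift

In Sections V and VI, $\sqrt d\,\ell^2\le K\le d/\ell^4$, and rounds are numbered forwards. For $b,z\in\mathbb R^K$ and $y\in\mathbb R^d$, define
$$T(b,z)=Ez\circ Gb-Eb\circ Gz,\qquad M(y)=\sum_iy_ig_i\epsilon_i^T,\qquad S(y)=M(y)-M(y)^T.$$
A loop with sides $b$ and $z$ will move the model along $T(b,z)$. Note that $\langle y,T(b,z)\rangle=-z^TS(y)b$. Write $M_J$ for the rows of $M$ indexed by $J$.

*Lemma 7:* With probability $1-o(1)$, every unit vector $y$ and every set $J$ of clients satisfy
$$\|S(y)\|_F\ge K/2,\qquad \|M_J(y)\|_F^2\le C_1(d+|J|K)\ell.$$

*Proof:* The matrices $X_i=g_i\epsilon_i^T-\epsilon_ig_i^T$ lie in the space of skew matrices that annihilate $\mathbf 1$. This space has dimension $\binom{K-1}2\ge d$. Permutations of the clients act irreducibly on it, since it is the exterior square of the standard representation. The law of $Y_i=X_i/\|X_i\|_F$ is invariant, so its second moment is a multiple of the identity.

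The variable $\|X_i\|_F^2$ has law $2K\chi^2_{K-2}$. For $i\ne j$,
$$\langle X_i,X_j\rangle=2\langle g_i,g_j\rangle\langle\epsilon_i,\epsilon_j\rangle-2\langle g_i,\epsilon_j\rangle\langle\epsilon_i,g_j\rangle.$$
Outside an event of probability $d^{-10}$, all the norms are at least $K$, and all these inner products are at most $CK\ell$ in absolute value. Thus (T2) gives
$$\mathbb E\|Y^TY-I\|\le C\sqrt{d\ell^3}/K=o(1).$$
This proves the first bound.

For the second, condition on $E$ with $\|E\|\le C\sqrt d$. The map $y\mapsto M_J(y)$ is a Gaussian matrix $Z$ with independent columns $g_{i,J}\otimes\epsilon_i$. It satisfies $\|\mathbb EZ^TZ\|\le|J|K$ and $\|\mathbb EZZ^T\|\le Cd$. Its norm is $\sqrt K$-Lipschitz in the underlying standard Gaussians. By (T3) and concentration, the bound fails for a nonempty $J$ with probability at most $d^{-3|J|}$. Sum over $J$. ■

The sides of a loop must have bounded entries, because amounts of training cannot be negative.

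*Lemma 8:* On the events of Lemmas 2 and 7, for every unit vector $y$ there are $b,z\in[-1,1]^K$ such that $T=T(b,z)$ satisfies
$$\langle y,T\rangle\le-cK^{3/2}/\ell,\qquad \|T\|\le CK\sqrt{d\ell},\qquad \|Eb\|_\infty,\|Ez\|_\infty\le C\sqrt d.\tag{10}$$

*Proof:* Let $J$ index the rows of $M=M(y)$ whose squared norm exceeds $2C_1K\ell$. Lemma 7 gives $|J|\le d/K$ and $\|M_J\|_F^2\le2C_1d\ell$. Let $\tilde M$ be $M$ with these rows set to zero. Then
$$\langle\tilde M,S\rangle\ge\tfrac12\|S\|_F^2-C\sqrt{d\ell}\,\|S\|_F\ge K^2/16.$$
Since $M^T\epsilon_j=\sum_iy_i\langle g_i,\epsilon_j\rangle\epsilon_i$, the bounds (3) and $d\le K^2$ give
$$\|\tilde M^T\epsilon_j\|\le C\sqrt{dK\ell}+\sqrt{|J|}\,\|M_J\|_F\le C\sqrt{dK\ell}.$$

Draw $b$ uniformly from $\{\pm1\}^K$, and put $z=\tilde Mb/(C_2\ell\sqrt K)$. For large $C_2$, Hoeffding's inequality shows that, with probability at least $1-d^{-5}$,
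$$\|z\|_\infty\le1,\qquad \|Ez\|_\infty\le C\sqrt d,\qquad \|Eb\|_\infty,\|Gb\|_\infty\le C\sqrt{K\ell}.$$
Together with (3), these inequalities imply the last two parts of (10).

The variable $(\tilde Mb)^TSb$ has mean $\langle\tilde M,S\rangle\ge K^2/16$ and absolute value at most $CK^3\ell$. With probability at least $c/(K\ell)$, it exceeds $K^2/32$ while the preceding inequalities hold. This gives the first part of (10). ■

**Algorithm 1** FedLoop (equal weights and any fixed $n\ge2$)

1. Run the schedule of Theorem 2 until $\|x\|\le\sqrt K/(d\ell^6)$.
2. Stop if the error is at most $\delta$. Otherwise, sample $b,z$ as in Lemma 8 until (10) holds for $y=x/\|x\|$. Recall that $x=\nabla F(w)$.
3. With a small constant $c_1$, set
$$h=\lceil\sqrt d\,\ell^2\rceil,\qquad \alpha^2=\frac{c_1\|x\|}{d\sqrt K\ell^2},\qquad \bar\tau=\frac{4K\alpha}h.$$
4. Let $s_0,\dots,s_{4h}$ traverse $0\to\alpha b\to\alpha(b+z)\to\alpha z\to0$, with $h$ equal steps on each side.
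5. For $r=1,\dots,4h$, run a round with
$$u_r=s_r-(1-\bar\tau)s_{r-1}+\kappa_r\mathbf 1,$$
where $\kappa_r\in[2\alpha/h,8\alpha/h]$ is chosen so that $\tau_r=\bar\tau$. Return to Step 2.

## VI. Convergence Analysis

*Lemma 9:* On the events of Lemmas 2 and 7, for large $d$, Step 5 is feasible. One loop multiplies $\|x\|$ by at most $1-c\rho$, where $\rho=K/(d\ell^3)$.

*Proof:* Put $\gamma=h\bar\tau=4K\alpha$. The bound in Step 1, which each loop preserves by induction, gives $\gamma\le4\rho/\ell$. Hence
$$\|s_r-(1-\bar\tau)s_{r-1}\|_\infty\le2\alpha/h.$$
By (2), $\kappa_r=2\alpha/h$ gives $\tau_r\le\bar\tau$, while $\kappa_r=8\alpha/h$ gives $\tau_r\ge\bar\tau$. Throughout this interval, $0\le u_{r,k}\le10\alpha/h\le2/(3K)$. Lemma 1 and continuity supply $\kappa_r$, and $\beta_{r,k}\le CK\alpha^2/h^2$.

Let $x_r$ be the iterates in the loop. Set $\tilde x_r=x_r+Gs_r$ and $\Delta_r=s_r-s_{r-1}$. Using $E\mathbf 1=G\mathbf 1=0$ in (1), we obtain exactly
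$$\tilde x_r=q_r\circ\tilde x_{r-1}+\Big(\tfrac12E\Delta_r+\tfrac{\bar\tau}2Es_{r-1}-E\beta_r\Big)\circ Gs_{r-1}+H\beta_r.\tag{11}$$
Here the entries of $q_r\in\mathbb R^d$ lie in $[1-3\bar\tau/2,1]$. Summing over the four sides gives
$$\sum_r\Delta_rs_{r-1}^T=\alpha^2(zb^T-bz^T)-\frac{\alpha^2}h(bb^T+zz^T).\tag{12}$$

Put $Q=\alpha^2d\sqrt K=c_1\|x\|/\ell^2$. We have $\|Gs_r\|\le C\alpha\sqrt{dK}$. By (3) and (10),
$$\|E\Delta_r\circ Gs_{r-1}\|\le\frac{CQ}h,\qquad \|Es_{r-1}\circ Gs_{r-1}\|\le CQ.$$
Using $\|E\beta_r\|_\infty\le\|\beta_r\|_1$ and $K\alpha\le1$, we also have
$$\|E\beta_r\circ Gs_{r-1}\|+\|H\beta_r\|\le\frac{CQK}{\sqrt d\,h^2}.$$

Unroll (11). Every product of the $q_r$ is entrywise within $C\gamma$ of one. By (12), the terms $\frac12E\Delta_r\circ Gs_{r-1}$ sum to $\alpha^2T/2$, up to a vector of norm $CQ/h$. Since $s_{4h}=0$ and $K\ge\sqrt d$,
$$\Big\|x_{4h}-x-\frac{\alpha^2}2T\Big\|\le C\gamma(\|x\|+Q)+\frac{CQK}{\sqrt d\,h}\le\frac{C\rho}\ell\|x\|.$$
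On the other hand, (10) gives
$$\Big\|x+\frac{\alpha^2}2T\Big\|^2\le(1-cc_1\rho+Cc_1^2\rho)\|x\|^2.$$
Choose $c_1$ small and then $d$ large. ■

*Theorem 3:* Under Assumption 2, let $\sqrt d\log^2d\le K\le d/\log^4d$. With probability $1-o(1)$, for every $0<\delta\le1/2$, FedLoop reaches error $\delta$ in at most
$$C\,\frac{d^{3/2}}K\log^5d\,\log\frac d\delta$$
training rounds.

*Proof:* By Theorem 2, Step 1 takes at most $Cd^{3/2}\ell^6/K$ rounds. By Lemma 9, each further reduction by a constant factor takes at most $Ch/\rho\le Cd^{3/2}\ell^5/K$ rounds. ■

Combining Theorems 1–3 gives the answer to our question.

*Corollary 1:* In the range of Theorem 3, the following hold with probability $1-o(1)$.

1. For $C\log K\le N\le d^{3/2}/(K\log^7d)$, the optimal error after $N$ rounds is $\Theta(1/(N\sqrt K))$.
2. For $d^{-100}\le\delta\le1/2$, the least number of rounds needed for error $\delta$ is $\min\{1+1/(\delta\sqrt K),\,d^{3/2}/K\}$, up to a power of $\log d$.

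*Remark 1:* Step counts alone, which are the control used in [1], also achieve the upper bounds. The proofs apply to gradient flow. A flow of duration $t$ is the limit of $\max\{2,\lceil t/\eta\rceil\}$ steps as $\eta\to0$. Since the schedule has finitely many rounds, a sufficiently small common learning rate reproduces it to any accuracy.

## VII. Loops for General Smooth Losses

Linear convergence does not depend on the diagonal model. Let each $F_k$ be $C^3$, with $\nabla F(w^*)=0$ and $\nabla^2F(w^*)\succ0$. Put
$$g^k=\nabla F_k(w^*),\qquad A_k=\nabla^2F_k(w^*),\qquad \Gamma_{jk}=A_jg^k-A_kg^j.$$
In this section, constants may depend on the losses.

*Theorem 4:* Suppose that the vectors $g^k$ and $\Gamma_{jk}$ span $\mathbb R^d$, and fix $n\ge2$. From every point near $w^*$, FedAvg with equal weights, $n$ local steps and suitable client-specific learning rates converges linearly to $w^*$.

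If the $g^k$ have rank $K-1$ and $d\le(K-1)(K+2)/2$, the spanning condition holds for Lebesgue-almost every tuple of Hessians. The last inequality holds whenever $K\ge\sqrt{2d}$.

*Proof:* Take $w^*=0$ and $y=\nabla F(w)$, so that $\|y\|\asymp\|w\|$ near zero. We have $\sum_kg^k=0$ and $\Gamma_{jk}=-\Gamma_{kj}$. By spanning and compactness, there is $\varrho>0$ such that, for every $y$, some $D$ among the vectors $-g^k$ and $\Gamma_{jk}$ satisfies $\langle y,D\rangle\le-\varrho\|y\|$.

With $\eta_k=Ku_k/n$, one round gives
$$w^+=w-\sum_ku_k(g^k+A_kw)+O(\|u\|^2+\|u\|\|w\|^2).\tag{13}$$
Let $\kappa>0$ be small. If $D=-g^k$, take one round with $u=\kappa\|y\|e_k$. The displacement is $\kappa\|y\|D+O(\|y\|^2)$.

If $D=\Gamma_{jk}$, put $\alpha^2=\kappa\|y\|/2$. Use $u=\alpha(\mathbf 1+\Delta)/h$ for $h$ rounds at each of
$$\Delta=e_k,\ e_j,\ -e_k,\ -e_j,\ -e_k,\ -e_j,\ e_k,\ e_j.$$
Let $s_r$ be the partial sums of $\alpha\Delta/h$. The iterates are $-\sum_ls_{r,l}g^l+O(\alpha^2+\|w\|)$. Substitute this into (13). The second half of the path is the negative of the first, so $\sum_rs_{r-1}=0$ and the contribution of $\mathbf 1$ cancels. By (12), the displacement is
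$$2\alpha^2\Gamma_{jk}+O(\alpha^2/h+\alpha^3+\alpha\|w\|),$$
with constants independent of $h$.

In both cases, as $w\to0$, $F$ decreases by at least $\kappa\|y\|^2(\varrho-C/h-C\kappa-o(1))$. Fix $h$ large and $\kappa$ small. Local strong convexity gives a geometric decrease per block of at most $8h$ rounds. Intermediate iterates are $O(\|w\|^{1/2})$, so they also converge geometrically.

For the last claim, let $\mathcal V=\operatorname{span}\{g^k\}$, and let $\Pi$ project onto $\mathcal V^\perp$. Symmetry does not restrict the blocks $\Pi A_j|_{\mathcal V}$. Hence $Z\mapsto\sum_{j,k}Z_{jk}\Pi A_jg^k$ can be any linear map into $\mathcal V^\perp$ that vanishes on the matrices $b\mathbf 1^T$. No nonzero skew matrix has that form. If $\binom K2\ge d-K+1$, some choice of Hessians therefore maps the skew matrices onto $\mathcal V^\perp$. Surjectivity then fails only on the zero set of a nonzero polynomial. ■

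## VIII. Conclusion

Client-specific local updates can cancel the bias of non-iid data, as proposed in [1]. On the random problem studied here, they gain more than a constant factor only after about $d^{3/2}/K$ rounds, however they are chosen. After that point, closed loops give linear convergence.

These results measure the power of scheduling with exact gradients. FedLoop needs the clients' gradients and curvatures, and it is not meant to compete with control variates. The tight threshold is proved for Assumption 2. Its logarithmic factors, its value for $K\ll\sqrt d$, and its extension to noncommuting Hessians remain open.

## References

[1] Q. Tan, Y. Zhao, Q. Li, and K. Xu, "Expediting federated learning on non-IID data by maximizing communication channel utilization," *IEEE Trans. Netw.*, 2025, doi:10.1109/TON.2025.3565822.

[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

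[3] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," in *Proc. ICML*, 2020.

[4] K. Mishchenko, G. Malinovsky, S. U. Stich, and P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!," in *Proc. ICML*, 2022.

[5] X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang, "On the convergence of FedAvg on non-IID data," in *Proc. ICLR*, 2020.

[6] Z. Charles and J. Konečný, "Convergence and accuracy trade-offs in federated learning and meta-learning," in *Proc. AISTATS*, 2021.

[7] P. Mangold et al., "Refined analysis of constant step size federated averaging and federated Richardson-Romberg extrapolation," in *Proc. AISTATS*, 2025.

[8] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," in *Proc. NeurIPS*, 2020.

[9] J. L. Kim, M. T. Toghani, C. A. Uribe, and A. Kyrillidis, "Adaptive federated learning with auto-tuned clients," 2023, arXiv:2306.11201.

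[10] K. Xiao, Q. Wang, and C. Anagnostopoulos, "Local epochs as optimal stopping: Theory and evidence in federated learning," 2026, arXiv:2610.21832.

[11] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," in *Proc. AISTATS*, 2022.

[12] K. K. Patel et al., "The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication," 2024, arXiv:2405.11667.

[13] K. K. Patel et al., "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," 2026, arXiv:2607.14731.

[14] M. Wang, "Faster to the wrong answer: The price of local updates in federated optimization," 2026, arXiv:2611.24057.

[15] A. Agrachev and Y. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[16] A. Rukhovich, A. Podolskiy, and I. Piontkovskaya, "Commute your domains: Trajectory optimality criterion for multi-domain learning," 2025, arXiv:2501.15556.

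[17] J. Sweeney, "The geometry of sequential learning: Lie-bracket prediction of transfer order," 2026, arXiv:2606.24993.

[18] S. Mendelson, "Learning without concentration," *J. ACM*, vol. 62, no. 3, 2015.

[19] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[20] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inf. Theory*, vol. 56, no. 7, 2010.

[21] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing*. Cambridge Univ. Press, 2012.

[22] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, 2015.

[23] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, vol. 18, 1995.

[24] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
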